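# Optimal Strong Approximation of Multivariate Empirical Characteristic Functions under a Doubling Tail Bound

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a distribution $F$ on $R^d$, and write $e_x(t)=\exp(\mathrm i\langle t,x\rangle)$. With $C(t)=Ee_{X_1}(t)$, the empirical characteristic process is

$$Y_n(t)=n^{-1/2}\sum_{k=1}^n\big(e_{X_k}(t)-C(t)\big),\qquad t\in R^d. \tag{1.1}$$

Let $Y_F$ be the centred complex Gaussian field with the covariance of $Y_1$. The covariance of a complex field always means the joint covariance of its real and imaginary parts. We write $|x|$ and $\|x\|$ for the Euclidean and the maximum norm of a vector. We fix a nondegenerate compact cube $T\subset R^d$ and put $\|f\|_T=\sup_{t\in T}|f(t)|$.

Weak convergence of $Y_n$ to $Y_F$ was characterised by Marcus [18] and Csörgő [9, 10]. Theorem 4.1 of [10] goes further and approximates the whole sequence $Y_n$, uniformly on $T$, by the normalised Fourier transforms of one Kiefer process. When $P\{\|X_1\|>u\}=O(u^{-\alpha})$, its rate is, apart from a power of $\log n$,

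$$n^{-\lambda\alpha/(\alpha+2d)},\qquad \lambda=1/(5000d^2). \tag{1.2}$$

The number $\lambda$ comes from the coupling of Philipp and Pinzur [21] for the empirical distribution function. For $d=1$ the theorem of Komlós, Major and Tusnády [17] allows $\lambda=1/2$. Better multivariate couplings have appeared since (see [11]), but we shall see that (1.2) is not the right rate even with $\lambda=1/2$.

Almost sure invariance principles for $Y_n$ were also obtained by Marcus and Philipp [19], and couplings for general classes of functions are given in [5, 8, 16, 23]. The recent work closest to ours concerns sums of high-dimensional vectors. Following Zhai [27] and Eldan, Mikulincer and Zhai [12], Fang, Su, Wang and Wang [13] found the optimal coupling error in the Euclidean norm. They also proved a dimension-free strong approximation in that norm, with rate $n^{-1/4}\log n$. Ruan [24] controls the mean square errors of all coordinates under one coupling. To reach a supremum from such estimates one needs a union bound, which costs at least a logarithmic factor. To our knowledge, the optimal rate for $\|\cdot\|_T$ has not been determined before under a power tail condition, even for $d=1$.

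Here we determine it up to a constant factor for a general class of tail bounds. Let $h:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $h(1)=1$, and suppose that for some $\kappa>0$

$$h(2u)\le 2^\kappa h(u)\quad(u\ge1),\qquad \int_2^\infty\frac{du}{u\,(h(u)\log u)^{1/2}}<\infty. \tag{1.3}$$

All these requirements will be referred to as (1.3). The only assumption on $F$ is that, for some $B\ge 1$,

$$P\{\|X_1\|>u\}\le B/h(u),\qquad u\ge1. \tag{1.4}$$

Define $R_n\ge1$ by $R_n^dh(R_n)=n$, and put

$$J(u)=\int_0^\infty h(ue^{y^2})^{-1/2}\,dy,\qquad r(n)=J(R_n). \tag{1.5}$$

We prove that under (1.3) and (1.4) the Kiefer approximation holds almost surely at the rate $r(n)$. We also prove that for every such $h$ there is a distribution satisfying (1.4) for which no coupling does better. For $h(u)=u^\alpha$, with any $\alpha>0$ and any $d$, the rate is

$$n^{-\alpha/(2\alpha+2d)},$$

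with no logarithmic factor. For the Cauchy law on the line, for example, the exact order is $n^{-1/4}$, while [10] gives $n^{-1/6}\log n$.

Sect. 2 contains the main tool, a Gaussian coupling in the maximum norm that avoids the logarithmic cost of a union bound. The strong approximation is proved in Sect. 3. Sect. 4 gives the lower bounds, first for general $h$ and then for laws whose densities have power tails. The latter include the non-Gaussian rotation invariant stable laws.

The letters $L$ and $c$ denote positive constants that may change from line to line.

## 2. Coupling in the Maximum Norm

Spencer [25] proved that $s\le M$ vectors in $[-1,1]^M$ can be given signs so that their sum has maximum norm $O((s\log(eM/s))^{1/2})$. We show that a randomly signed sum can be matched by a Gaussian vector to the same accuracy. For $s\ge1$ and an integer $M\ge1$ let

$$\ell=1+|\log(s/M)|,\qquad \beta(s,M)=\begin{cases}(s\ell)^{1/2},&s\le M,\\ M^{1/2}\ell,&s>M.\end{cases} \tag{2.1}$$

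All constants in this section are absolute.

**Theorem 2.1.** *Let $v_1,\dots,v_m$ be independent random vectors in $[-1,1]^M$ with $\sum_iP\{v_i\ne0\}\le s$. On an extension of the probability space there are a uniformly distributed $\varepsilon\in\{-1,1\}^m$ and a centred Gaussian vector $G$ with covariance $\sum_iEv_iv_i^\top$, each of them separately independent of $(v_1,\dots,v_m)$, such that for all $\eta\ge1$*

$$P\Big\{\Big\|\sum_i\varepsilon_iv_i-G\Big\|>L\eta\,\beta(s,M)\Big\}\le5\exp\big(-\min(s,M)^{1/2}\big)+M^{-\eta}.$$

As in [12], we embed the sum in a continuous martingale and run a Gaussian martingale alongside it. The difference is that the coupling is steered, so that at each time the coordinates with the largest errors are coupled most accurately. The steering uses a regularised maximum, which Pesenti and Vladu [20] applied to Spencer's theorem; see also [1, 3].

Three lemmas are needed. We write $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$ for the Hilbert–Schmidt and trace norms, and $\preceq$ for the positive semidefinite order. The first lemma is a variant of the Powers–Størmer inequality [22].

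**Lemma 2.2.** *If $A_1,A_2\succeq0$ and $A_1-A_2=\Phi(A_1+A_2)^{1/2}+\Omega$, then*

$$\|A_1^{1/2}-A_2^{1/2}\|_{HS}^2\le\tfrac32\|\Phi\|_{HS}^2+2\|\Omega\|_{tr}.$$

*Proof.* Put $S=A_1^{1/2}+A_2^{1/2}$ and $N=A_1^{1/2}-A_2^{1/2}$. Then

$$A_1-A_2=\tfrac12(SN+NS),\qquad A_1+A_2=\tfrac12(S^2+N^2).$$

Since $-S\preceq N\preceq S$, the symmetric matrix $H=2\int_0^\infty e^{-uS}Ne^{-uS}du$ is well defined and has operator norm at most 1. It satisfies $SH+HS=2N$, so that $\operatorname{tr}((A_1-A_2)H)=\|N\|_{HS}^2$. Moreover,

$$4\|N\|_{HS}^2=2\|SH\|_{HS}^2+2\operatorname{tr}(SHSH)\ge2\|SH\|_{HS}^2,$$

whence

$$\|(A_1+A_2)^{1/2}H\|_{HS}^2=\tfrac12\big(\|SH\|_{HS}^2+\|NH\|_{HS}^2\big)\le\tfrac32\|N\|_{HS}^2.$$

Therefore $\|N\|_{HS}^2\le(3/2)^{1/2}\|\Phi\|_{HS}\|N\|_{HS}+\|\Omega\|_{tr}$, which implies the claim. ∎

For $M\times M$ matrices $A,\bar A\succeq0$ write $\Delta=A-\bar A$ and $\Sigma=A+\bar A$. Let $\mathbf e_j$ be the coordinate vectors. We call the pair $(A,\bar A)$ *$(z,\xi)$-regular* if

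$$\mathbf e_j^\top\Sigma\,\mathbf e_j\le\xi z,\qquad (\mathbf e_j^\top\Delta a)^2\le\xi\,(kM)^{1/2}\,a^\top\Sigma a \tag{2.2}$$

for all $1\le j,k\le M$ and all $a\in R^M$ with at most $k$ nonzero coordinates.

**Lemma 2.3.** *Let $u_1,\dots,u_m$ be independent random vectors in $[-1,1]^M$ with $\sum_iP\{u_i\neq0\}\le z$. Put $A=\sum_iu_iu_i^\top$ and $\bar A=EA$. For $x\ge0$, the pair $(A,\bar A)$ is $(z,40+8x)$-regular with probability at least $1-e^{-xz}-e^{-x\sqrt M}$.*

*Proof.* The number $\nu$ of nonzero $u_i$ satisfies $Ee^\nu\le e^{2z}$, so

$$P\{\nu>(2+x)z\}\le e^{-xz}. \tag{2.3}$$

As $\mathbf e_j^\top\Sigma\mathbf e_j\le\nu+z$, this settles the first condition in (2.2).

Fix $j$ and a set $I$ of $k$ indices, and let

$$Q_{j,I}=\sup\{2\mathbf e_j^\top\Delta a-a^\top\Sigma a:\ a\text{ supported by }I\}.$$

By homogeneity, $(\mathbf e_j^\top\Delta a)^2\le Q_{j,I}\,a^\top\Sigma a$ for these $a$. Let $(u_i')$ be an independent copy of $(u_i)$, and define $Q'$ like $Q_{j,I}$, with $\sum_iu_i'u_i'^\top$ in place of $\bar A$. Jensen's inequality gives $Ee^{Q_{j,I}/8}\le Ee^{Q'/8}$.

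Exchange $u_i$ and $u_i'$ according to independent random signs $\sigma_i$. This shows that $Q'$ is distributed as $|\Pi y|^2$, where $y=(\sigma_iu_{ij},-\sigma_iu'_{ij})_{i\le m}\in R^{2m}$ and $\Pi$ is the orthogonal projection onto

$$\{(\langle u_i,a\rangle,\langle u_i',a\rangle)_{i\le m}:\ a\text{ supported by }I\}.$$

This subspace has dimension at most $k$ and does not depend on the signs. For fixed $g\in R^{2m}$ we have $E_\sigma e^{\langle g,y\rangle}\le e^{|g|^2}$. Taking $g$ standard Gaussian in the subspace, we get

$$E_\sigma e^{|\Pi y|^2/8}=E_gE_\sigma e^{\langle g,y\rangle/2}\le E_ge^{|g|^2/4}\le2^{k/2}\le e^{\sqrt{kM}}.$$

There are at most $M(eM/k)^k\le e^{3\sqrt{kM}}$ pairs $(j,I)$ with $|I|=k$. Hence the second condition in (2.2) fails for $\xi=8(5+x)$ with probability at most

$$\sum_{k=1}^Me^{-(1+x)\sqrt{kM}}\le e^{-x\sqrt M}.\qquad∎$$

For $0<\theta\le1/8$ and a probability vector $p\in R^M$ with positive entries, define

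$$W_p=\operatorname{diag}\big(p_j(Mp_j)^\theta\big)+M^\theta pp^\top,\qquad \omega(z)=\min(z,M)\max(z/M,M/z)^{2\theta}. \tag{2.4}$$

The next estimate is uniform in $p$. This will allow $p$ to depend on the past of the coupling.

**Lemma 2.4.** *If $(A,\bar A)$ is $(z,\xi)$-regular, then for every such $p$, with $W=W_p$,*

$$\big\|(W^{1/2}AW^{1/2})^{1/2}-(W^{1/2}\bar AW^{1/2})^{1/2}\big\|_{HS}^2\le L\xi\,\omega(z). \tag{2.5}$$

*Proof.* Put $a_0=p$, $p_0=1$, and $a_j=\mathbf e_j$ for $j\ge1$. For $0\le j\le M$ let $w_j=p_j(Mp_j)^\theta$, and let $U$ be the matrix with rows $w_j^{1/2}a_j^\top$. Then $U^\top U=W$, so $UW^{-1/2}$ is an isometry. The left side of (2.5) is therefore $\|A_1^{1/2}-A_2^{1/2}\|_{HS}^2$, where $A_1=UAU^\top$ and $A_2=U\bar AU^\top$. By convexity, (2.2) remains true with $a_0$ in place of $\mathbf e_j$.

Let $K=\max(z/M,M/z)^2$ and $y_i=2^iK$. Split $\{0,\dots,M\}$ into the sets

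$$I_0=\{j:Mp_j\le K\},\qquad I_i=\{j:y_{i-1}<Mp_j\le y_i\},\quad i\ge1.$$

Since $\sum_{j\ge0}p_j=2$,

$$|I_i|\le4M/y_i\quad(i\ge1),\qquad \sum_{j\in I_0\cup\dots\cup I_i}w_j\le2y_i^\theta\quad(i\ge0). \tag{2.6}$$

For $i\ge1$ let $\Omega_i$ be the submatrix of $U\Delta U^\top$ with rows in $I_i$ and columns in $I_0\cup\dots\cup I_i$. We claim that

$$\|\Omega_i\|_{tr}\le L\xi(zM)^{1/2}y_i^{\theta-1/4}. \tag{2.7}$$

Let $I=I_i\setminus\{0\}$, and let $\Sigma_I$ be the corresponding principal submatrix of $\Sigma$. By (2.2) and (2.6), for each $j'\geq 0$ the vector $(\mathbf e_j^\top\Delta a_{j'})_{j\in I}$ has the form $\Sigma_I^{1/2}f_{j'}$ with $|f_{j'}|^2\le2\xi My_i^{-1/2}$. The rows of $\Omega_i$ in $I$ thus form the product of $\operatorname{diag}(w_j^{1/2})_{j\in I}\,\Sigma_I^{1/2}$ and the matrix with columns $w_{j'}^{1/2}f_{j'}$. The squared Hilbert–Schmidt norms of these factors are at most $2y_i^\theta\xi z$ and $4\xi My_i^{\theta-1/2}$. This gives (2.7) for these rows.

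If $0\in I_i$, then $y_i<2M$. By (2.2) with $k=1$, all entries of $\Delta$ are bounded in modulus by $\xi z^{1/2}M^{1/4}$, and hence so are the numbers $a_0^\top\Delta a_{j'}$. The remaining row therefore has length at most $2y_i^\theta\xi z^{1/2}M^{1/4}$. This proves (2.7). Summing over $i$,

$$\sum_{i\ge1}\|\Omega_i\|_{tr}\le L\xi(zM)^{1/2}K^{\theta-1/4}=L\xi\omega(z). \tag{2.8}$$

Outside its $I_0\times I_0$ block, $U\Delta U^\top$ consists of the $\Omega_i$ and one submatrix of each $\Omega_i^\top$. Passing to a submatrix does not increase the trace norm.

*Case 1: $z\le M$.* The $I_0\times I_0$ block is a difference of two positive semidefinite matrices. Their traces add up to

$$\sum_{j\in I_0}w_ja_j^\top\Sigma a_j\le2K^\theta\xi z=2\xi\omega(z).$$

By (2.8), $\|A_1-A_2\|_{tr}\le L\xi\omega(z)$, and Lemma 2.2 applies with $\Phi=0$.

*Case 2: $z>M$.* By (2.2) with $k=M$, row $j$ of $U\Delta U^\top$ has the form $\phi_j^\top(U\Sigma U^\top)^{1/2}$ with $|\phi_j|^2\le w_j\xi M$. Let $\Phi$ have rows $\phi_j^\top$ for $j\in I_0$ and zero rows otherwise. Let $\Omega$ be $U\Delta U^\top$ with the rows in $I_0$ replaced by zeros. Then $\|\Phi\|_{HS}^2\le2K^\theta\xi M=2\xi\omega(z)$, and $\|\Omega\|_{tr}\le L\xi\omega(z)$ by (2.8). Lemma 2.2 completes the proof. ∎

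*Proof of Theorem 2.1.* Replacing $v_i$ by $(v_i,-v_i)$ doubles $M$ and changes $\beta$ by a bounded factor. It is therefore enough to bound the largest coordinate of the error from above. By adding zero vectors we may assume $m\ge M$. Put

$$\beta=\beta(s,M),\qquad\theta=1/(8\ell),\qquad q=\min(s,M)^{1/2}.$$

*Step 1: the potential.* For $x\in R^M$ let

$$\Psi(x)=\max_p\Big\{\langle p,x\rangle+\frac{\beta M^{-\theta}}{1-\theta}\sum_{j=1}^Mp_j^{1-\theta}\Big\},$$

where $p$ runs over the probability vectors. Then $\max_jx_j\le\Psi(x)$ and $\Psi(0)\le2\beta$. The maximiser is

$$p_j(x)=M^{-1}\big(\beta/(\mu-x_j)\big)^{1/\theta},$$

where $\mu>\max_jx_j$ is determined by $\sum_jp_j(x)=1$. It is smooth in $x$ by the implicit function theorem, and $\nabla\Psi=p$. With $w_j=p_j(Mp_j)^\theta$, differentiation gives

$$\nabla^2\Psi=(\theta\beta)^{-1}\Big(\operatorname{diag}(w)-ww^\top\Big/\sum_jw_j\Big).$$

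Writing $W(x)=W_{p(x)}$ and $\lambda=M^\theta/(\theta\beta)$, we obtain

$$\nabla^2\Psi(x)+\lambda\,p(x)p(x)^\top\preceq(\theta\beta)^{-1}W(x). \tag{2.9}$$

*Step 2: the two martingales.* Let $b$ be a standard Brownian motion in $R^m$, independent of the $v_i$, and include the $v_i$ in the initial $\sigma$-field. Let $\tau_i$ be the exit time of $b_i$ from $(-1,1)$, and put $\varepsilon_i=b_i(\tau_i)$. Then $E\tau_i=1$ and $Ee^{\tau_i/2}=1/\cos1<2$. Let $V_t$ be the matrix with columns $v_i1\{\tau_i\ge t\}$, and set

$$Z_t=\int_0^tV\,db,\qquad A_t=V_tV_t^\top,\qquad\bar A_t=EA_t,\qquad z_t=2se^{-t/2}.$$

We have $Z_\infty=\sum_i\varepsilon_iv_i$, and the expected number of nonzero columns of $V_t$ is at most $z_t$.

For a positive definite $W$, write $W^{1/2}V_t=(W^{1/2}A_tW^{1/2})^{1/2}O$, where $O$ has orthonormal rows and is a Borel function of $W^{1/2}V_t$. Put

$$\sigma_t(W)=W^{-1/2}(W^{1/2}\bar A_tW^{1/2})^{1/2}O.$$

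Then $\sigma_t(W)\sigma_t(W)^\top=\bar A_t$, and $\|W^{1/2}(V_t-\sigma_t(W))\|_{HS}^2$ is the left side of (2.5) for the pair $(A_t,\bar A_t)$.

We define $G_t=\int_0^t\sigma\,db$ and $D_t=Z_t-G_t$ successively between stopping times $0=t_0<t_1<\cdots$. After $t_k$ we use $\sigma_t=\sigma_t(W(D_{t_k}))$, until the first time $t_{k+1}$ at which the largest eigenvalue of $W(D_{t_k})^{-1}W(D_t)$ reaches 2.

The $t_k$ have no finite limit. Indeed, the integrands are bounded, so $D_t$ would converge at such a limit. As $W(\cdot)$ is continuous and invertible, this would force $W(D_{t_k})^{-1}W(D_{t_{k+1}})$ to tend to the identity.

The martingale $G_t$ has the deterministic bracket $\int_0^t\bar A_u\,du$. By Lévy's theorem, $G=G_\infty$ is Gaussian and independent of the initial $\sigma$-field. Its covariance is $\int_0^\infty\bar A_u\,du=\sum_iEv_iv_i^\top$.

Let $\xi_t$ be the least $\xi\ge40$ for which $(A_t,\bar A_t)$ is $(z_t,\xi)$-regular. Since $W(D_t)\preceq2W(D_{t_k})$ on $[t_k,t_{k+1}]$, Lemma 2.4 gives

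$$\|W(D_t)^{1/2}(V_t-\sigma_t)\|_{HS}^2\le L\xi_t\,\omega(z_t). \tag{2.10}$$

*Step 3: the error up to time $t^*$.* Define $t^*$ by $z_{t^*}=q$. Since $\max(s/M,M/s)^{2\theta}\le e^{1/4}$, the integral $\int_0^{2s}\omega(z)\,dz/z$ is at most $Ls$ if $s\le M$, and at most $LM\ell$ if $s>M$. In both cases

$$\int_0^\infty\omega(z_t)\,dt\le L\theta\beta^2. \tag{2.11}$$

For $t\le t^*$, Lemma 2.3 gives $P\{\xi_t>40+8x\}\le2e^{-qx}$, so $E\exp(q(\xi_t-40)/16)\le3$. By Jensen's inequality the same moment bound holds for the average of $\xi_t$ over $[0,t^*]$ with weight $\omega(z_t)$. Outside an event of probability $3e^{-q}$ this average is at most 56, and then

$$\int_0^{t^*}\xi_t\,\omega(z_t)\,dt\le L\theta\beta^2. \tag{2.12}$$

Let $N_t=\int_0^tp(D)^\top dD$. Itô's formula, (2.9) and (2.10) yield

$$\Psi(D_{t^*})\le2\beta+\Big(N_{t^*}-\frac\lambda2\langle N\rangle_{t^*}\Big)+\frac L{\theta\beta}\int_0^{t^*}\xi_t\,\omega(z_t)\,dt.$$

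By the exponential martingale inequality, the term in parentheses exceeds $\eta\beta$ with probability at most $\exp(-\eta M^\theta/\theta)\le M^{-\eta}$. Hence all coordinates of $D_{t^*}$ are at most $L\eta\beta$, except with probability $3e^{-q}+M^{-\eta}$.

*Step 4: the error after $t^*$.* By (2.3), except with probability $e^{-q}$, the matrix $V_{t^*}$ has at most $3q$ nonzero columns. In that case $\|Z_\infty-Z_{t^*}\|\le6q\le6\beta$.

The coordinates of $G_\infty-G_{t^*}$ are centred Gaussian, with variance at most $\int_{t^*}^\infty z_t\,dt=2q$. We have $\beta^2\ge q^2\ell$ and $\log M\le\ell+2\log q\le3q\ell$. So the probability that one of them is below $-4\beta$ is at most $Me^{-4q\ell}\le e^{-q}$. Together with Step 3 this proves the theorem. ∎

## 3. Strong Approximation

We shall use two standard concentration inequalities. They apply to $\|f\|_T$ for a continuous complex field $f$, because this norm is a supremum of countably many real linear functionals.

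**Theorem A** ([7], Theorem 5.8). *Let $Z$ be the supremum of a countable, almost surely bounded, centred Gaussian family with variances at most $\sigma^2$. For $x>0$, each of $P\{Z-EZ\ge x\}$ and $P\{Z-EZ\le-x\}$ is at most $\exp(-x^2/2\sigma^2)$.*

**Theorem B** ([26]; see [7], Theorem 12.5). *Let $\zeta_1,\dots,\zeta_m$ be independent and identically distributed. Let $Z=\sup_f|\sum_if(\zeta_i)|$, where $f$ runs over a countable class with $Ef(\zeta_1)=0$, $|f|\le2$ and $mEf^2(\zeta_1)\le\sigma^2$. Then, with an absolute constant $L$,*

$$P\{Z>2EZ+L(\sigma\sqrt x+x)\}\le e^{-x},\qquad x>0.$$

The approximating processes in [10] are $n^{-1/2}\int e_x(t)\,dK_F(x,n)$, where $K_F$ is a Kiefer process associated with $F$. The time increments of $K_F$ are independent Brownian bridges. Hence this sequence has the law of

$$K_n=n^{-1/2}(\Gamma_1+\dots+\Gamma_n),\qquad n\geq 1, \tag{3.1}$$

where $\Gamma_1,\Gamma_2,\dots$ are independent copies of $Y_F$. We work with the form (3.1). The process $K_F$ itself can be supplied afterwards from its conditional distribution.

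**Theorem 3.1.** *Assume* (1.3) *and* (1.4). *Then $Y_F$ has a continuous version on $T$. Moreover, the sample $X_1,X_2,\dots$ and a sequence* (3.1) *can be defined on one probability space so that, for every $\eta>0$ and every $n\geq 1$,*

$$P\Big\{\max_{k\le n}\,(k/n)^{1/2}\|Y_k-K_k\|_T>L\,r(n)\Big\}\le Ln^{-\eta}, \tag{3.2}$$

*where $L$ depends only on $d,T,h,B$ and $\eta$. In particular, $\|Y_n-K_n\|_T=O(r(n))$ almost surely.*

The integral condition in (1.3) says that $J(1)<\infty$, so $r(n)\to0$ by dominated convergence. Evaluating (1.5) for $h(u)=u^\alpha$ gives the following.

**Corollary 3.2.** *If $P\{\|X_1\|>u\}=O(u^{-\alpha})$ for some $\alpha>0$, then in the construction of Theorem* 3.1

$$\|Y_n-K_n\|_T=O\big(n^{-\alpha/(2\alpha+2d)}\big)\quad\text{a.s.}$$

*Remark 3.3.* Condition (4.9, 10) of [10] forces the tail to be $O(1/(\log u\,(\log\log u)^3))$. Our conditions allow any exponent larger than 2 in place of 3, so every distribution treated there is covered. For $h(u)=(1+\log u)^\gamma$ with $\gamma>1$, the rate $r(n)$ is of order $(\log n)^{(1-\gamma)/2}$. This order also follows from [10], and Theorem 4.1 below shows that it cannot be improved. For tails lighter than every power, Corollary 3.2 gives the rate $n^{-1/2+\epsilon}$ for any prescribed $\epsilon>0$. We do not determine the exact order in that case.

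We first collect some properties of the rate. By (1.3), $h(\lambda u)\le(2\lambda)^\kappa h(u)$ for $\lambda\ge1$. Therefore

$$J(u)\ge c\,h(u)^{-1/2},\qquad J(\lambda u)\ge(2\lambda)^{-\kappa/2}J(u),\qquad J(u)\le\Big(\frac{\log\lambda}{h(u)}\Big)^{1/2}+J(\lambda u). \tag{3.3}$$

For the last inequality, split the integral in (1.5) at $y=(\log\lambda)^{1/2}$. Put $\rho(n)=n^{1/2}r(n)$ and $\delta=d/(4d+4\kappa)$. Then

$$\rho(n)\ge cR_n^{d/2}\ge cn^{2\delta}. \tag{3.4}$$

If $m\le n$ and $\lambda=R_n/R_m$, then $n/m\le2^\kappa\lambda^{d+\kappa}$, and (3.3) gives

$$\rho(m)\le R_n^{d/2}\lambda^{-d/2}(\log\lambda)^{1/2}+(m/n)^{1/2}\rho(n).$$

Together with (3.4) and the monotonicity of $r$, this shows that

$$\rho(m)\le L(m/n)^\delta\rho(n)\quad(m\le n),\qquad\rho(m)\le(m/n)^{1/2}\rho(n)\quad(m\ge n). \tag{3.5}$$

The main step is to couple the difference between two halves of a sample with a Gaussian field that is independent of the pooled sample.

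**Proposition 3.4.** *Assume* (1.3) *and* (1.4). *Then $Y_F$ has a continuous version on $T$, and $E\|Y_F\|_T\le L$. For each $m\ge1$ one can couple $X_1,\dots,X_{2m}$ with a copy $G$ of $(2m)^{1/2}Y_F$ so that $G$ is independent of the counting measure of $X_1,\dots,X_{2m}$ and, for all $\eta>0$,*

$$P\Big\{\Big\|\sum_{i=1}^m(e_{X_i}-e_{X_{m+i}})-G\Big\|_T>L\rho(m)\Big\}\le Lm^{-\eta}. \tag{3.6}$$

*Here $L$ is as in Theorem* 3.1.

*Proof.* Write $R=R_m$ and $N=R^d$. We may assume $R\ge e^2$. Indeed, once the assertions about $Y_F$ are known, an independent $G$ will do for the finitely many remaining $m$.

*Step 1: sampling.* Let $T\subset[-a,a]^d$ with $a\ge1$. Take a smooth function $\chi$ that equals 1 on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $\varphi(t)=(2\pi)^{-d}\int\chi(y)e_y(t)\,dy$, a Schwartz function. Expand $y\mapsto\chi(y)e_y(Ut)$ in a Fourier series on $[-\pi,\pi]^d$ and put $y=x/U$. This gives, for $U\geq 1$,

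$$e_x(t)=\sum_{k\in Z^d}\varphi(Ut-k)\,e_x(k/U),\qquad\|x\|\le U. \tag{3.7}$$

Let $\varphi_k^*=\sup\{|\varphi(y)|:\|y\|\ge\|k\|/2\}$. Every series $f(t)=\sum_k\varphi(Ut-k)f_k$ satisfies

$$\|f\|_T\le L\max_{\|k\|\le2aU}|f_k|+\sum_{\|k\|>2aU}\varphi_k^*|f_k|, \tag{3.8}$$

and $\sum_{\|k\|>2aU}\varphi_k^*\le L_pU^{-p}$ for every $p>0$.

*Step 2: frequency classes.* Let $l_0$ be the largest integer with $2^{l_0}\le\sqrt R$, and let $l_1$ be the least integer with $2^{l_1}\ge\log R$. Put

$$U_l=2^lR\quad(-l_0\le l\le0),\qquad U_l=R\exp(2^l)\quad(l\ge1).$$

Comparison with the integral of the nonincreasing function in (1.5), together with (3.4) for the term $l=1$, gives

$$\sum_{l\ge1}\big(2^lm/h(U_{l-1})\big)^{1/2}\le L\rho(m). \tag{3.9}$$

Start from $2m$ independent vectors $X_i',X_i''$, $i\le m$, with law $F$, which we call the data. The *class* of the pair $i$ is the least $l\ge-l_0$ with $\max(\|X_i'\|,\|X_i''\|)\le U_l$. The probability $\pi_l$ of class $l$ is at most $2B/h(U_{l-1})$ when $l>-l_0$. For uniform random signs $\varepsilon_i$ independent of the data, put

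$$S_l=\sum_{i\text{ of class }l}\varepsilon_i(e_{X_i'}-e_{X_i''}).$$

These fields are uncorrelated, and their sum has the covariance of $(2m)^{1/2}Y_F$.

Let $g^{(l)}=(g^{(l)}_k)_{k\in Z^d}$ be a centred Gaussian family with the covariance of $(S_l(k/U_l))_k$, and put

$$G_l(t)=\sum_k\varphi(U_lt-k)\,g_k^{(l)}.$$

The series converges uniformly on $T$ almost surely. By (3.7), $G_l$ has the covariance of $S_l$.

Let $M_l$ be twice the number of $k$ with $\|k\|\le2aU_l$, so that $U_l^d\le M_l\le LU_l^d$. Use (3.8) and the usual bound for the expected maximum of subgaussian variables, conditioning on the data in the case of $S_l$. This gives

$$E\|S_l\|_T+E\|G_l\|_T\le L(m\pi_l\log M_l)^{1/2}. \tag{3.10}$$

For $l>l_1$ we have $\log M_l\le L2^l$. By (3.9), the bounds (3.10) for $l>l_1$ add up to at most $L\rho(m)$. Consequently, for independent $G_l$, the series $G=\sum_lG_l$ converges uniformly on $T$ to a continuous copy of $(2m)^{1/2}Y_F$. Taking one fixed $m$, we also obtain $E\|Y_F\|_T\le L$.

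*Step 3: the coupling.* For $l\le l_1$ define $v_i^{(l)}\in[-1,1]^{M_l}$ as follows. If the pair $i$ is of class $l$, its coordinates are the real and imaginary parts of

$$\tfrac12(e_{X_i'}-e_{X_i''})(k/U_l),\qquad\|k\|\le2aU_l.$$

Otherwise $v_i^{(l)}=0$. Apply Theorem 2.1 to these vectors with

$$s_{-l_0}=m,\qquad s_l=\sqrt N+2Bm/h(U_{l-1})\quad(-l_0<l\le l_1).$$

It provides signs $\varepsilon^{(l)}$ and, after multiplication by 2, the variables $g_k^{(l)}$ with $\|k\|\le2aU_l$. Complete the family $g^{(l)}$ from its conditional Gaussian law. For $l>l_1$, take $\varepsilon^{(l)}$ and $g^{(l)}$ independent of each other and of the data.

Given the data, carry out these constructions independently for different $l$. Set $\varepsilon_i=\varepsilon_i^{(l)}$ when the pair $i$ is of class $l$. Conditionally on the data, $\varepsilon$ is then uniform, and the $G_l$ are independent with their prescribed laws. So each of $\varepsilon$ and $G$ is independent of the data.

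Let $(X_i,X_{m+i})$ be $(X_i',X_i'')$ if $\varepsilon_i=1$, and $(X_i'',X_i')$ otherwise. These $2m$ vectors are independent with law $F$. Their counting measure is that of the data, so it is independent of $G$. The sum in (3.6) equals $\sum_lS_l$.

*Step 4: the classes $l\le l_1$.* We estimate $\beta_l=\beta(s_l,M_l)$ from (2.1), using $m/h(R)=N$.

- For $l=-l_0$ we have $M_l\le L\sqrt N$, so $\beta_l\le LN^{1/4}\log m$.
- For $-l_0<l\le0$, the number $M_l$ is of order $2^{ld}N$ and $N\le s_l\le L2^{\kappa|l|}N$. Hence $\beta_l\le L2^{ld/2}(1+|l|)\sqrt N$.
- For $1\le l\le l_1$, the number $M_l$ is of order $N\exp(d2^l)$ and $cN\exp(-\kappa2^l)\le s_l\le LN$. Hence $\beta_l\le L(2^ls_l)^{1/2}$.

By (3.4), (3.9) and $2^{l_1}\le2\log R$, it follows that $\sum_{l\le l_1}\beta_l\le L\rho(m)$.

There are at most $L\log m$ of these classes, and each has $\min(s_l,M_l)\ge\sqrt N\ge cm^{2\delta}$. If Theorem 2.1 is used with a large enough exponent, its exceptional probabilities therefore add up to at most $Lm^{-\eta}$.

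Now apply (3.8) to $S_l-G_l$. The second term in (3.8) has expectation at most $L_p\sqrt m\,R^{-p/2}$ for every $p$. By Markov's inequality, the sum of these terms over $l\le l_1$ exceeds 1 with probability at most $Lm^{-\eta}$. Thus

$$P\Big\{\sum_{l\le l_1}\|S_l-G_l\|_T>L\rho(m)\Big\}\le Lm^{-\eta}.$$

*Step 5: the classes $l>l_1$.* By Step 2, the fields $\sum_{l>l_1}S_l$ and $\sum_{l>l_1}G_l$ have expected norms at most $L\rho(m)$. We have $U_{l_1}\ge R^2$ and $J(R)^2\ge(\log R)/h(R^2)$. So at each point the variances of both fields are at most

$$8Bm/h(R^2)\le L\rho(m)^2/\log m.$$

By Theorem B with $x=\eta\log m$, and by Theorem A, both norms are at most $L\rho(m)$ outside an event of probability $2m^{-\eta}$. This proves (3.6). ∎

It remains to combine these couplings along a dyadic tree. The scheme goes back to [17], and a version based on random halving is used in [13]. We run it on the infinite tree, so that only differences of half-samples have to be coupled.

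*Proof of Theorem 3.1.* Consider the intervals of integers $I=\{i2^j+1,\dots,(i+1)2^j\}$ with $i\ge0$ and $j\ge1$. Let $I^-$ and $I^+$ be the left and right halves of $I$. Let $\mu_I$ be the counting measure of $(X_k)_{k\in I}$, and put

$$H_I=\sum_{k\in I^-}e_{X_k}-\sum_{k\in I^+}e_{X_k}.$$

Proposition 3.4 with $m=|I|/2$ determines a conditional law of $G$ given the counting measures of the two halves. Draw $G_I$ from this law given $(\mu_{I^-},\mu_{I^+})$, using a new independent uniform variable for each $I$. Then $G_I$ is a copy of $|I|^{1/2}Y_F$, it is independent of $\mu_I$, and $H_I-G_I$ obeys (3.6).

We claim that, for each $I$, the measure $\mu_I$ and the fields $G_{I'}$ with $I'\subseteq I$ are mutually independent. For $|I|=2$ this has just been noted. Suppose it holds for $I^-$ and $I^+$. Then the fields $G_{I'}$ with $I'\subsetneq I$ are mutually independent. They are also independent of the triple formed by $\mu_{I^-}$, $\mu_{I^+}$ and the uniform variable of $I$. The pair $(\mu_I,G_I)$ is a function of this triple and has independent components. The claim follows by induction. In particular, all the $G_I$ are independent.

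Let $\chi_I=1_{I^-}-1_{I^+}$ and $c_I(k)=|I|^{-1}\sum_{i\le k}\chi_I(i)$. For given $k$, at most one interval of each length has $c_I(k)\ne0$, and $0\le c_I(k)\le\min(1,k/|I|)$. For $2^j\ge k$ the Haar expansion reads

$$1_{\{1,\dots,k\}}=k2^{-j}1_{\{1,\dots,2^j\}}+\sum_{|I|\le2^j}c_I(k)\chi_I. \tag{3.11}$$

The first term on the right tends to 0 in $\ell^2$ as $j\to\infty$. Hence $\sum_Ic_I(k)c_I(k')|I|=\min(k,k')$. Define

$$k^{1/2}K_k=\sum_Ic_I(k)G_I.$$

The expected norms of the terms are summable, so the series converges uniformly on $T$ almost surely. By the covariance identity just obtained, $(K_k)$ has the form (3.1).

From (3.11) and the strong law of large numbers, $k^{1/2}Y_k(t)=\sum_Ic_I(k)H_I(t)$ almost surely, for all $k$ and all $t$ in a countable dense subset of $T$. Therefore

$$\max_{k\le n}k^{1/2}\|Y_k-K_k\|_T\le\sum_{j\ge1}\min(1,n2^{-j})\max_I\|H_I-G_I\|_T. \tag{3.12}$$

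The inner maximum is over the at most $n$ intervals of length $2^j$ that meet $\{1,\dots,n\}$.

If $2^j\le n^\delta$, then $\|H_I\|_T\le n^\delta$, and Theorem A gives $P\{\|G_I\|_T>n^\delta\}\le L\exp(-cn^\delta)$. Outside an event of probability $Ln^{-\eta}$, these $j$ contribute at most $Ln^\delta\log n$ to (3.12). By (3.4) this is at most $L\rho(n)$.

If $2^j>n^\delta$, use (3.6) with exponent $(\eta+1)/\delta$. Outside a further event of probability $Ln^{-\eta}$, the inner maximum is at most $L\rho(2^{j-1})$ for all these $j$. By (3.5) their contribution to (3.12) is at most $L\rho(n)$.

This proves (3.2). The almost sure statement follows from the Borel–Cantelli lemma. ∎

## 4. Lower Bounds

The bounds in this section hold for any joint distribution of $Y_n$ and a copy $Y$ of $Y_F$. The coupling may be chosen afresh for each $n$, and no Kiefer structure is required.

**Theorem 4.1.** *Let $h$ satisfy* (1.3). *There is a distribution $F$ on $Z^d$, satisfying* (1.4) *for some $B$, with the following property. For every $\epsilon>0$ there is a $c>0$ such that, for all $n$ and all couplings,*

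$$P\{\|Y_n-Y\|_T\ge c\,r(n)\}\ge1-\epsilon. \tag{4.1}$$

For power tails, familiar smooth distributions are already extremal.

**Theorem 4.2.** *Let $\alpha>0$ and suppose that $P\{\|X_1\|>u\}=O(u^{-\alpha})$. Suppose also that $F$ has a density which is at least $c_0|x|^{-d-\alpha}$, with $c_0>0$, at all sufficiently distant points $x$ of some nonempty open cone. Then for every $\epsilon>0$ there is a $c>0$ such that, for all large $n$ and all couplings,*

$$P\big\{\|Y_n-Y\|_{L^2(T)}\ge c\,n^{-\alpha/(2\alpha+2d)}\big\}\ge1-\epsilon.$$

A nondegenerate rotation invariant stable law of index $\alpha<2$ has a density asymptotic to a positive multiple of $|x|^{-d-\alpha}$ [6]. So does the standard $d$-variate Student law with $\alpha$ degrees of freedom. Corollary 3.2, Theorem 4.2 and Fatou's lemma therefore give the following.

**Corollary 4.3.** *For each of these laws,*

$$\limsup_{n\to\infty}n^{\alpha/(2\alpha+2d)}\|Y_n-K_n\|_T$$

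*is almost surely finite in the construction of Theorem* 3.1. *It is almost surely positive for every sequence $K_n$ of copies of $Y_F$ defined on the same space as the sample.*

For Theorem 4.1 we compare the number of likely samples with a Gaussian small ball probability. Lower bounds that exploit the discreteness of the sample appear, for other problems, in Beck [4] and in [15, 27]. The tree comparison below follows Fernique's method for stationary processes [14]. We use two classical comparison results.

**Theorem C.** *Let $\Gamma$ and $\Theta$ be centred Gaussian vectors of the same finite dimension.*

(i) (Anderson [2]) *For all $y$ and $x>0$, $P\{\|\Gamma-y\|\le x\}\le P\{\|\Gamma\|\le x\}$.*

(ii) (Sudakov–Fernique, see [14]) *If $E(\Gamma_i-\Gamma_j)^2\ge E(\Theta_i-\Theta_j)^2$ for all $i,j$, then $E\max_i\Gamma_i\ge E\max_i\Theta_i$.*

*Proof of Theorem 4.1. Step 1: the distribution.* Let $\psi$ be a smooth even characteristic function that vanishes for $\|t\|\ge1$, such as the normalised convolution square of a smooth even bump. The corresponding probability density $f$ is a Schwartz function. Take $\zeta\ge1$ with $P\{\zeta>u\}=1/h(u)$, and let $F$ be the law of $X$, where

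$$P\{X=k\mid\zeta\}=\zeta^{-d}f(k/\zeta),\qquad k\in Z^d.$$

By Poisson summation, these conditional weights form a symmetric probability distribution with characteristic function

$$C_\zeta(t)=\sum_{j\in Z^d}\psi(\zeta(t+2\pi j)).$$

The decay of $f$ gives $P\{\|X\|>u\mid\zeta\}\le L\min(1,(\zeta/u)^{\kappa+1})$. Using (1.3), we get

$$P\{\|X\|>u\}\le L\int_0^1P\{\zeta>uy^{1/(\kappa+1)}\}\,dy\le\frac L{h(u)}\int_0^1y^{-\kappa/(\kappa+1)}dy.$$

So (1.4) holds.

*Step 2: counting samples.* Put $R=R_n$, $\gamma=d+\kappa+1$ and $w(k)=\log(1+(\|k\|/R)^\gamma)$. Integration by parts, with (1.3) and (1.4), gives

$$Ew(X)\le\frac L{h(R)}+L\int_R^\infty\frac{du}{uh(u)}\le LJ(R)^2.$$

The last step uses (3.3), the substitution $u=Re^{y^2}$, and the inequality $\int_0^\infty2y\,g(y)^2dy\le(\int_0^\infty g)^2$ for nonincreasing $g\ge0$.

Let $\nu_k$ be the number of $X_1,\dots,X_n$ equal to $k$. By Markov's inequality, with probability at least $1-\epsilon/2$,

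$$\sum_{k\ne0}\nu_kw(k)\le x:=L\rho(n)^2/\epsilon.$$

The number of families $(\nu_k)_{k\ne0}$ of nonnegative integers with this property is at most

$$e^x\prod_{k\ne0}(1-e^{-w(k)})^{-1}=e^x\prod_{k\ne0}\big(1+(R/\|k\|)^\gamma\big)\le\exp(x+LR^d).$$

Each family determines $Y_n$. We may assume $\epsilon<1$. In view of (3.4), there is a nonrandom set $\mathcal Y$ of functions with

$$P\{Y_n\in\mathcal Y\}\ge1-\epsilon/2,\qquad|\mathcal Y|\le\exp(L\rho(n)^2/\epsilon). \tag{4.2}$$

*Step 3: small balls.* We show that there are positive constants $c_1,c_2,U_0$ such that, for every function $y$ and all $U\ge U_0$,

$$P\{\|Y-y\|_T\le c_1J(U)\}\le\exp\big(-c_2U^dh(U)J(U)^2\big). \tag{4.3}$$

Choose a closed cube $T_0\subset T$ of side at most 1 that does not meet $2\pi Z^d$. The real field $\operatorname{Re}Y+\operatorname{Im}Y$ has the covariance of $\cos\langle t,X\rangle+\sin\langle t,X\rangle$. Given $\zeta$, the latter field has covariance $C_\zeta(t-t')-C_\zeta(t)C_\zeta(t')$. For $t,t'\in T_0$ and $\zeta>U_0$, with $U_0$ large, this equals $\psi(\zeta(t-t'))$.

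By the law of total covariance, $\operatorname{Re}Y+\operatorname{Im}Y$ is therefore distributed on $T_0$ as a sum of two independent centred Gaussian fields. One of them, $\Gamma$, is stationary with covariance

$$E[\psi(\zeta(t-t'));\ \zeta>U].$$

Conditioning on the other field and using Theorem C(i), we obtain for every finite $T_1\subset T_0$

$$P\{\|Y-y\|_T\le x\}\le P\Big\{\max_{T_1}|\Gamma|\le\sqrt2\,x\Big\}. \tag{4.4}$$

The field $\Gamma$ has variance $1/h(U)$, and its covariance vanishes when $\|t-t'\|\ge1/U$. Also,

$$E(\Gamma(t)-\Gamma(t'))^2\ge2/h(u)\qquad\text{if }\|t-t'\|\ge1/u\text{ and }u\ge U. \tag{4.5}$$

For an integer $p$ and $\sigma\in\{0,1\}^{2^p}$, let $t_\sigma=2U^{-1}(\sum_i\sigma_i3^{-i})\mathbf e_1$. Put $a_k=h(3^{2^k}U)^{-1/2}$ for $0\le k\le p$, and $a_{p+1}=0$. With independent standard normal variables $g(\cdot)$, define

$$\Theta_\sigma=\sum_{k=0}^p(a_k^2-a_{k+1}^2)^{1/2}\,g(\sigma_1,\dots,\sigma_{2^k}).$$

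Suppose that $\sigma$ and $\sigma'$ first differ at place $i$, and let $k\geq 0$ be least with $i\le2^k$. Then $\|t_\sigma-t_{\sigma'}\|\ge3^{-i}/U$, so (4.5) gives

$$E(\Gamma(t_\sigma)-\Gamma(t_{\sigma'}))^2\ge2a_k^2=E(\Theta_\sigma-\Theta_{\sigma'})^2.$$

Choose the digits of $\sigma$ level by level, taking the largest available $g$ each time. There are 2 choices at level 0 and $2^{2^{k-1}}$ choices at level $k\ge1$. Theorem C(ii) and summation by parts give

$$E\max_\sigma\Gamma(t_\sigma)\ge c\sum_{k=0}^p2^{k/2}(a_k-a_{k+1})\ge c\sum_{k=0}^p2^{k/2}a_k.$$

For large $p$ the right side is at least $c_3J(U)$, with $c_3$ independent of $U$. To see this, split the integral in (1.5) at the points $(2^k\log3)^{1/2}$ and use $h(3U)\le Lh(U)$ on the first piece. By Theorem A,

$$P\Big\{\max_\sigma\Gamma(t_\sigma)\le c_3J(U)/2\Big\}\le\exp\big(-c_3^2h(U)J(U)^2/8\big).$$

If $U_0$ is large, $T_0$ contains at least $cU^d$ translates of the set $\{t_\sigma\}$ at mutual distances at least $1/U$ in the maximum norm. The restrictions of $\Gamma$ to these sets are independent. Taking their union as $T_1$ in (4.4) proves (4.3).

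*Step 4: conclusion.* Take $U=\lambda R$ with $\lambda\ge\max(e,U_0)$. By (3.3),

$$h(R)^{1/2}J(R)\le(\log\lambda)^{1/2}+h(U)^{1/2}J(U)\le L(\log\lambda)^{1/2}h(U)^{1/2}J(U).$$

Since $\rho(n)^2=R^dh(R)J(R)^2$, the bounds (4.2) and (4.3) yield

$$P\{\|Y_n-Y\|_T\le c_1J(U)\}\le\frac\epsilon2+\exp\Big(\rho(n)^2\Big(\frac L\epsilon-\frac{c\lambda^d}{\log\lambda}\Big)\Big).$$

As $\rho(n)\ge c$, a large $\lambda$ not depending on $n$ makes the right side at most $\epsilon$. Finally, $J(U)\ge(2\lambda)^{-\kappa/2}r(n)$ by (3.3). This proves (4.1). ∎

*Proof of Theorem 4.2.* Take a smooth $\chi\ge0$ with integral 1, supported by a subcube of $T$ of side at most 1. Put $\hat\chi(x)=\int\chi(t)e_x(t)\,dt$ and

$$a_k(g)=\int g(t)\chi(t)e_{-k}(t)\,dt,\qquad k\in Z^d.$$

Then $a_k(e_x)=\hat\chi(x-k)$. By Parseval's identity, $\sum_k|a_k(g)|^2\le L\|g\|_{L^2(T)}^2$.

Fix a closed ball $\mathcal B$ that lies inside the cone and does not contain 0. For $0<\lambda<1$, define $U$ by $nU^{-d-\alpha}=\lambda$, and let $\Lambda=Z^d\cap U\mathcal B$. For large $n$, the cardinality $|\Lambda|$ is of order $U^d$. The constants below do not depend on $\lambda$.

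The sum $\sum_{k\in\Lambda}|\hat\chi(x-k)|$ is at most $L$ for all $x$, and at most $LU^{-\alpha}$ for $\|x\|\le cU$. The tail condition therefore gives

$$E\sum_{k\in\Lambda}|a_k(\sqrt n\,Y_n)|\le LnU^{-\alpha}\le L\lambda|\Lambda|. \tag{4.6}$$

On the other hand, for $k\in\Lambda$ and large $n$,

$$E|a_k(\sqrt n\,Y)|^2=\frac n2\,E|\hat\chi(X_1-k)-\hat\chi(X_2-k)|^2\ge c\lambda.$$

For the last inequality, restrict $X_1$ to a small ball of fixed radius around $k$, and $X_2$ to a fixed bounded set of positive probability. Hence the real or the imaginary part of $a_k(\sqrt n\,Y)$ is a Gaussian variable with variance at least $c\lambda$. It follows that

$$P\{|a_k(\sqrt n\,Y)|\le\tau\sqrt\lambda\}\le L\tau,\qquad\tau>0.$$

Apply Markov's inequality to the number of $k\in\Lambda$ for which this event occurs, and also to the sum in (4.6). Except with probability $L\tau+L\sqrt\lambda/\tau$, we get

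$$\sum_{k\in\Lambda}|a_k(\sqrt n\,Y)|\ge\tfrac12\tau\sqrt\lambda\,|\Lambda|,\qquad\sum_{k\in\Lambda}|a_k(\sqrt n\,Y_n)|\le\tfrac14\tau\sqrt\lambda\,|\Lambda|.$$

Choose first $\tau$ and then $\lambda$ so that the exceptional probability is at most $\epsilon$. Outside the exceptional event, the Cauchy–Schwarz inequality gives

$$\|Y_n-Y\|_{L^2(T)}\ge c\tau(\lambda|\Lambda|/n)^{1/2}\ge c\tau U^{-\alpha/2}=c\tau(\lambda/n)^{\alpha/(2\alpha+2d)}.\qquad∎$$
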